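# THE EXACT CONVERGENCE RADIUS OF NEWTON'S METHOD UNDER CENTER-LIPSCHITZ CONDITIONS ON THE FIRST AND SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Khattri proved local convergence of Newton's method from three constants: a bound $b$ on the second derivative at the solution, and center-Lipschitz constants $c>0$ and $d>0$ for the second and first derivatives. We determine the largest radius of convergence and the smallest error bounds that these constants guarantee over all real Banach spaces. Optimality is shown by globally defined $C^\infty$ operators, with 3-cycles in $\ell_1^3$ just outside the ball. When $b>0$ and the conditions hold on the whole space, there is a threshold. The radius is optimal in every space if $c\ge 8d^2$, and in no uniformly convex space if $c<8d^2$.

2020 *Mathematics Subject Classification*: 65J15, 65H10, 49M15.
*Key words and phrases*: Newton's method, Banach space, local convergence, center-Lipschitz condition, optimal radius, majorizing sequence.

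**1. Introduction.** We consider the equation

$$\mathcal F(x)=0, \tag{1.1}$$

where $\mathcal F$ maps an open convex subset $\mathbf D$ of a real Banach space $\mathbf X\neq\{0\}$ into a Banach space $\mathbf Y$ and is twice Fréchet differentiable. A local convergence theorem for Newton's method

$$x_{n+1}=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n)\quad(n=0,1,2,\dots) \tag{1.2}$$

provides an open ball $U(x^\star,r)$ of safe starting points around a solution $x^\star$. Argyros and Khattri [3, Section 5] gave such a theorem under the following (**A**) *conditions*:

$\mathbf A_1$. $x^\star\in\mathbf D$, $\mathcal F(x^\star)=0$, and $\mathcal F'(x^\star)$ has a bounded inverse,

$\mathbf A_2$. $\|\mathcal F'(x^\star)^{-1}\mathcal F''(x^\star)\|\le b$,

$\mathbf A_3$. $\|\mathcal F'(x^\star)^{-1}(\mathcal F''(x)-\mathcal F''(x^\star))\|\le c\|x-x^\star\|$ on $\mathbf D$,

$\mathbf A_4$. $\|\mathcal F'(x^\star)^{-1}(\mathcal F'(x)-\mathcal F'(x^\star))\|\le d\|x-x^\star\|$ on $\mathbf D$.

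Throughout, $c,d>0$ and $0\le b\le d$. The inequality $b\le d$ is no restriction, since letting $x\to x^\star$ in ($\mathbf A_4$) gives ($\mathbf A_2$) with $b=d$.

Three radii are available from these data:

$$r_1=\frac{2}{b/2+d+\sqrt{(b/2+d)^2+4c/3}},\qquad r_2=\frac{2}{3b/2+\sqrt{9b^2/4+10c/3}},\qquad r_3=\frac2{5d}. \tag{1.3}$$

The first is that of [3, Theorem 5.1]. The second ignores ($\mathbf A_4$) and follows from Wang's theorem [10] with $L(u)=b+cu$; see also [5]. The third uses only ($\mathbf A_1$) and ($\mathbf A_4$); cf. [11]. Related local results appear in [1, 4, 6].

If $\mathcal F'(x^\star)^{-1}\mathcal F'$ is $L$-Lipschitz, the radius $2/(3L)$ of [7, 9] is optimal, and so are the corresponding error bounds [8]. The usual proof that a radius is optimal [5, 9, 10] exhibits a 2-cycle of an odd function on the line. This argument cannot detect the constant $b$, because a twice differentiable odd function has second derivative zero at the origin.

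In fact all three radii can be far from optimal. For $b=d=1$ and $c=15/2$ we have $r_1=r_3=0.4$ and $r_2<0.3$, whereas the exact radius turns out to be $0.506\ldots$.

In this work we find the exact radius for all $b,c,d$. Put

$$c_1=\tfrac13(d-b)(10d-b),\qquad c_2=2(d-b)(4d-b).$$

The radius is

$$R=\begin{cases} r_2 & \text{if } c\le c_1,\\[1mm] \hat r & \text{if } c_1<c<c_2,\\[1mm] \dfrac{4}{3d+\sqrt{9d^2+2c}} & \text{if } c_2\le c\le 8d^2,\\[3mm] \dfrac2{5d}+\dfrac{4d}{5c} & \text{if } c\ge 8d^2,\end{cases} \tag{1.4}$$

where $\hat r$ is the unique root in $(2(d-b)/c,\,4(d-b)/c)$ of

$$\Big(\frac b2+d\Big)t+\frac{ct^2}{3}\Big[1-2\Big(\frac12-\frac{d-b}{ct}\Big)^{3/2}\Big]=1 .$$

For $c>c_1$ the conditions on the two derivatives interact, and $R>\max\{r_1,r_2,r_3\}$. The radius of [3] is optimal only when $c=c_1$.

We use a strong notion of optimality, in which the method cannot fail merely by leaving $\mathbf D$. Let $R_{\mathbf X}$ be the supremum of all $r$ such that (1.2) is well defined and converges to $x^\star$ for every $x_0\in U(x^\star,r)$ and every $\mathcal F$ satisfying the (**A**) conditions with $\mathbf D=\mathbf X$. We prove the following.

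- $R_{\mathbf X}\ge R$ for every $\mathbf X$, with equality for $\mathbf X=\ell_1^3$.
- Inside the ball, an explicit majorizing sequence gives the exact worst-case error, over all Banach spaces, at every step.
- If $b=0$ or $c\ge8d^2$, then $R_{\mathbf X}=R$ for every $\mathbf X$. Otherwise $R_{\mathbf X}>R$ for every uniformly convex $\mathbf X$.
- For Hilbert spaces and fixed $0<b\le d$, the gap $R_{\mathbf X}-R$ has exact order $(8d^2-c)^2$ as $c\uparrow 8d^2$.

We do not compute $R_{\mathbf X}$ when it exceeds $R$, and we do not treat the semilocal results of [3].

Section 2 constructs the majorizing sequence from a scalar extremal problem, and Section 3 proves convergence. Section 4 builds the extremal operators. Section 5 studies the dependence on the space, and Section 6 contains numerical examples.

**2. Majorizing sequences.** Write $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. Define

$$j(z)=\begin{cases} \dfrac b2+\dfrac z3, & 0\le z\le 2(d-b) & \text{(I)},\\[2mm] \dfrac b2+\dfrac z3-\dfrac{2z}3\Big(\dfrac12-\dfrac{d-b}z\Big)^{3/2}, & 2(d-b)<z\le4(d-b) & \text{(II)},\\[2mm] \dfrac d2+\dfrac z8, & 4(d-b)<z\le 4d & \text{(III)},\\[2mm] \dfrac{3d}2-\dfrac{2d^2}z, & z>4d & \text{(IV)}.\end{cases}$$

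We say that $t>0$ is in *range* I, II, III or IV according to the position of $z=ct$. Set

$$\omega(t)=\min\{dt,\ bt+ct^2/2\},\qquad J(t)=t^2j(ct),\qquad E(t)=t\,j(ct)+\omega(t).$$

Thus $\omega(t)=bt+ct^2/2$ in range I, and $\omega(t)=dt$ in the other ranges. Let $\rho$ be the positive root of $\omega(\rho)=1$, and put

$$N(t)=\frac{J(t)}{1-\omega(t)}\qquad(0\le t<\rho).$$

LEMMA 2.1. *The functions $j$, $E$ and $N$ are locally Lipschitz and strictly increasing. The number $R$ in* (1.4) *is the unique root of $E(t)=1$, and it satisfies $R<\rho$ and $N(R)=R$. For $0<t_0<R$, the sequence*

$$t_{n+1}=N(t_n) \tag{2.1}$$

*decreases to zero quadratically.*

*Proof.* At $z=2(d-b)$, $4(d-b)$ and $4d$, the adjacent formulas for $j$ have the common values $(4d-b)/6$, $d-b/2$ and $d$. In the four ranges, $j'(z)$ equals

$$\frac13,\qquad \frac13-\frac\theta2+\frac{\theta^3}3,\qquad \frac18,\qquad \frac{2d^2}{z^2}, \tag{2.2}$$

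where $\theta=(1/2-(d-b)/z)^{1/2}\in(0,1/2]$. All these numbers lie in $(0,1/3]$, which proves the first assertion.

At the three junctions, $cE(t)$ equals $c_1$, $c_2$ and $8d^2$. This identifies the range containing the root of $E(t)=1$, and solving the equation there gives (1.4). Since $J(R)>0$, we get $\omega(R)<1$ and $N(R)=R$.

Finally, $N(t)/t^2$ is increasing. Hence $t_{n+1}\le Ct_n^2$ by induction, where $C=N(t_0)/t_0^2$ satisfies $Ct_0<1$. ∎

Fix $t>0$. A function $\alpha:[0,t]\to\mathbb R$ and a number $\gamma\in[-b,b]$ form an *admissible pair* if

$$|\alpha(s)|\le d\,s,\qquad |\alpha(s)-\alpha(s')-\gamma(s-s')|\le\frac c2|s^2-s'^2|\qquad(0\le s,s'\le t). \tag{2.3}$$

We shall maximize

$$S_t(\alpha)=\int_0^t(\alpha(t)-\alpha(s))\,\mathrm ds$$

over such pairs. The maximizer has an initial slope $\beta=\beta(t)=\min\{b,(d-ct/4)^+\}$ and two switching points $p\le q$:

| range | $\beta$ | $p$ | $q$ |
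|---|---|---|---|
| I | $b$ | $0$ | $p$ |
| II | $b$ | $t\,(1/2-(d-b)/(ct))^{1/2}$ | $p$ |
| III | $d-ct/4$ | $t/2$ | $p$ |
| IV | $0$ | $2d/c$ | $t-p$ |

In all ranges $\beta<d$, $p\le t/2$ and $cp/2\le d-\beta$. Moreover,

$$\omega(t)=\beta t+\frac c2(t^2-2p^2)\quad\text{in ranges I–III}. \tag{2.4}$$

LEMMA 2.2. *Every admissible pair satisfies $\delta:=J(t)-S_t(\alpha)\ge0$. If in addition $ct\le4d$, then $\Delta:=\omega(t)-\alpha(t)\geq 0$ and $\Gamma:=(\beta-\gamma)t$ satisfy*

$$p\Delta\le\delta,\qquad \max\{\Delta,\Gamma\}\le\frac{2\delta}t+2\sqrt{ct\delta}. \tag{2.5}$$

*Proof.* By (2.3) we have $\alpha(t)\le\omega(t)$, and the functions

$$g_1(s)=\alpha(s)-\gamma s+\frac c2s^2,\qquad g_2(s)=\alpha(s)-\alpha(t)+\gamma(t-s)+\frac c2(t^2-s^2)$$

are nonnegative. Splitting the integral $S_t(\alpha)$ at $p$ and $q$ gives

$$S_t(\alpha)+q\,(dt-\alpha(t))+\int_0^pg_1\,\mathrm ds+\int_p^q(\alpha(s)+d\,s)\,\mathrm ds+\int_q^tg_2\,\mathrm ds=\Phi(\gamma), \tag{2.6}$$

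where

$$\Phi(\gamma)=dtq+\frac d2(q^2-p^2)+\frac c6\big(p^3+(t-q)^2(2t+q)\big)+\frac\gamma2\big((t-q)^2-p^2\big).$$

The four terms added to $S_t(\alpha)$ in (2.6) are nonnegative.

We check that $\Phi(\beta)=J(t)$. In ranges I–III we have $dtq=\omega(t)p$, so (2.4) yields

$$\Phi(\beta)=\frac{\beta t^2}2+\frac c3(t^3-2p^3)=J(t).$$

In range IV,

$$\Phi(\beta)=\frac32dt^2-2dtp+\frac c2p^2t=\frac32dt^2-\frac{2d^2t}c=J(t).$$

Also $\Phi(\gamma)\le\Phi(\beta)$. Indeed, the coefficient of $\gamma$ vanishes in ranges III and IV, while in ranges I and II it is nonnegative and $\beta=b$. Hence $\delta\ge0$.

Now let $ct\le4d$. Then (2.6) becomes

$$\delta=p\Delta+\Big(\frac t2-p\Big)\Gamma+\int_0^pg_1\,\mathrm ds+\int_p^tg_2\,\mathrm ds,$$

with four nonnegative terms. Therefore $p\Delta\le\delta$ and $\min\{\Delta,\Gamma\}\le2\delta/t$.

The functions $g_i$ are $2ct$-Lipschitz, and $g_1(0)=g_2(t)=0$. So the integral of $g_i$ above is at least $g_i(p)^2/(4ct)$, which gives $0\le g_i(p)\le2\sqrt{ct\delta}$. By (2.4), $\Gamma-\Delta=g_1(p)-g_2(p)$, and (2.5) follows. ∎

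The next lemma shows that the bound is attained. It also shows that the nonlinear part $k$ of the maximizer satisfies $|k(s)|\le(d-\beta)s$. This is stronger than what (2.3) requires, and Section 4 depends on it.

LEMMA 2.3. *For each $t>0$ there is a Lipschitz function $k:\mathbb R\to\mathbb R$ with*

$$|k(s)|\le(d-\beta(t))\,s^+,\qquad |k'(s)|\le c\,s^+\ \text{ a.e.}, \tag{2.7}$$

*such that $\alpha(s)=\beta(t)s+k(s)$ satisfies $\alpha(t)=\omega(t)$ and $S_t(\alpha)=J(t)$. This function is a uniform limit of $C^\infty$ functions satisfying* (2.7).

*Proof.* Let $k$ be continuous and zero on $(-\infty,0]$, with

$$k'(s)=-cs,\quad -d,\quad cs,\quad 0\qquad\text{on}\qquad(0,p),\quad(p,q),\quad(q,t),\quad(t,\infty),$$

respectively. The interval $(p,q)$ is nonempty only in range IV. On that interval $d\le cs$ and $k(s)=-d\,s$. In particular, the bound on $k'$ holds.

In ranges I–III, $\alpha(t)=\omega(t)$ by (2.4). In range IV,

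$$\alpha(t)=-dq+\frac{cp}2(t+q)=dt=\omega(t).$$

Thus $0\le k(t)\le(d-\beta)t$ in all cases, which gives the bound on $k$ for $s\ge t$. On $[0,q]$ the bound follows from $cp/2\le d-\beta$ and the formula on $(p,q)$. On $[q,t]$ the function $k$ is increasing and convex. Monotonicity gives $k(s)\ge k(q)\ge-(d-\beta)s$. Convexity gives $k(s)\le(d-\beta)s$, since this holds at both endpoints.

By (2.7), the pair $(\alpha,\beta)$ is admissible. All four added terms in (2.6) vanish for it, so $S_t(\alpha)=J(t)$.

Finally, convolution with a smooth probability density supported in $[0,\varepsilon]$ preserves (2.7). The convolutions tend uniformly to $k$ as $\varepsilon\to0$. ∎

We call $k$ the *profile* for $t$.

**3. Local convergence.** In the proofs we replace $\mathcal F$ by $\mathcal F'(x^\star)^{-1}\mathcal F(x^\star+\cdot)$. This only translates the Newton iterates, and it makes $x^\star=0$ and $\mathcal F'(0)=I$. We then write

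$$A(x)=\mathcal F'(x)-I,\qquad B=\mathcal F''(0).$$

LEMMA 3.1. *Assume the* (**A**) *conditions, normalized as above. Let $x=tu\in\mathbf D$ with $\|u\|=1$ and $0<t<\rho$. Then $\|A(x)\|\le\omega(t)$, the Newton image $y$ of $x$ exists, and $\|y\|\le N(t)$. For every $\varphi\in\mathbf X^*$ of norm one, the pair*

$$\alpha(s)=\varphi(A(su)u),\qquad\gamma=\varphi(B(u,u)) \tag{3.1}$$

*is admissible, and*

$$\varphi(y)=S_t(\alpha)-\varphi(A(x)y). \tag{3.2}$$

*Proof.* By ($\mathbf A_3$), the derivative of $s\mapsto A(su)-sB(u,\cdot)$ has norm at most $cs$. The mean value inequality gives

$$\|A(su)-A(s'u)-(s-s')B(u,\cdot)\|\le\frac c2|s^2-s'^2|.$$

Together with ($\mathbf A_2$) and ($\mathbf A_4$), this shows that (3.1) is admissible and that $\|A(x)\|\le\omega(t)<1$. By the Banach lemma, $\mathcal F'(x)$ is invertible. From (1.2),

$$(I+A(x))y=\mathcal F'(x)x-\mathcal F(x)=\int_0^t(A(x)-A(su))u\,\mathrm ds, \tag{3.3}$$

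which gives (3.2). Choose $\varphi$ with $\varphi(y)=\|y\|$. Then Lemma 2.2 yields $\|y\|\le J(t)+\omega(t)\|y\|$. ∎

THEOREM 3.2. *Assume the* (**A**) *conditions and $U(x^\star,R)\subseteq\mathbf D$. For every $x_0\in U(x^\star,R)$, Newton's method* (1.2) *is well defined, stays in $U(x^\star,R)$ and converges quadratically to $x^\star$. Moreover,*

$$\|x_n-x^\star\|\le t_n\qquad(n\ge0), \tag{3.4}$$

*where $\{t_n\}$ is given by* (2.1) *with $t_0=\|x_0-x^\star\|$.*

*Proof.* Suppose that $\|x_n-x^\star\|\le t_n<R$. By Lemma 3.1, $x_{n+1}$ exists and

$$\|x_{n+1}-x^\star\|\le N(\|x_n-x^\star\|)\le t_{n+1}.$$

The assertions follow by induction and Lemma 2.1. ∎

REMARK 3.3. The radii $r_1,r_2,r_3$ are the points where the functions

$$t\Big(\frac b2+\frac{ct}3\Big)+dt,\qquad t\Big(\frac b2+\frac{ct}3\Big)+bt+\frac{ct^2}2,\qquad\frac52dt$$

equal $1$. By (2.2), $j(z)<b/2+z/3$ outside range I. Also $j<3d/2$ everywhere. Hence each of the three functions dominates $E$, and for $t>0$ the first one equals $E(t)$ only when $ct=2(d-b)$. It follows that $R>r_1$ for $c\ne c_1$, and that $R>\max\{r_1,r_2,r_3\}$ for $c>c_1$. For fixed $b$ and $d$, the ratio $R/r_1$ tends to infinity with $c$.

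**4. Optimality—I.** We now build operators on which the extremal step occurs repeatedly. Each step moves to a new coordinate axis, so that the second derivative at the solution can be unfavorable every time.

Let $m\ge3$, and let $\ell_1^m$ be $\mathbb R^m$ with the sum norm. We write $x=\sum_i\xi_ie_i$, with indices taken modulo $m$. Given $\tau_0,\dots,\tau_{m-1}>0$, set

$$\beta_i=\beta(\tau_i),\qquad\lambda_i=\frac{d-b}{d-\beta_i}\in[0,1].$$

Let $k_i$ be any $C^\infty$ function satisfying (2.7) for $t=\tau_i$, and let $h_i(s)=\int_0^sk_i$. Define

$$\mathcal G(x)=\sum_i\Big[\frac{\beta_i}2\xi_i^2-b\,\xi_i\xi_{i+1}+(1-\lambda_i)h_i(\xi_i)+\lambda_ih_i(\xi_i-\xi_{i+1})\Big]e_{i+1}. \tag{4.1}$$

LEMMA 4.1. *For $0<\mu\le1$, the $C^\infty$ operator $\mathcal F(x)=x+\mu\mathcal G(x)$ satisfies the* (**A**) *conditions on all of $\ell_1^m$ with $x^\star=0$. For $0<s<\rho$, the Newton image of $se_i$ is*

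$$\frac{\mu S_s(\alpha_i)}{1-\mu w_i(s)}\,e_{i+1},\qquad\text{where }\ \alpha_i(s)=\beta_is+k_i(s),\quad w_i(s)=bs+\lambda_ik_i(s). \tag{4.2}$$

*Proof.* The norm of a linear or bilinear map on $\ell_1^m$ is the largest norm of its values on basis vectors. Put $\eta_i=\xi_i-\xi_{i+1}$. Since the indices $i-1,i,i+1$ are distinct,

$$\eta_i^++\eta_{i-1}^+\le(\xi_i^++\xi_{i+1}^-)+(\xi_{i-1}^++\xi_i^-)\le\|x\|. \tag{4.3}$$

Differentiating (4.1), we obtain

$$\begin{aligned}\mathcal G'(x)e_i={}&\big[\beta_i\xi_i-b\xi_{i+1}+(1-\lambda_i)k_i(\xi_i)+\lambda_ik_i(\eta_i)\big]e_{i+1}\\&-\big[b\xi_{i-1}+\lambda_{i-1}k_{i-1}(\eta_{i-1})\big]e_i .\end{aligned} \tag{4.4}$$

Thus $\mathcal G(0)=0$ and $\mathcal G'(0)=0$, so ($\mathbf A_1$) holds. The choice of $\lambda_i$ gives

$$\beta_i+(1-\lambda_i)(d-\beta_i)=b,\qquad\lambda_i(d-\beta_i)=d-b.$$

By (2.7) and (4.3), it follows that

$$\|\mathcal G'(x)e_i\|\le b(|\xi_{i-1}|+|\xi_i|+|\xi_{i+1}|)+(d-b)(\eta_i^++\eta_{i-1}^+)\le d\|x\|.$$

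This proves ($\mathbf A_4$).

Up to symmetry, the only entries of the second derivative that can be nonzero are

$$\mathcal G''(x)(e_i,e_i)=\big[\beta_i+(1-\lambda_i)k_i'(\xi_i)+\lambda_ik_i'(\eta_i)\big]e_{i+1}+\lambda_{i-1}k_{i-1}'(\eta_{i-1})e_i,$$

$$\mathcal G''(x)(e_i,e_{i+1})=-\big[b+\lambda_ik_i'(\eta_i)\big]e_{i+1}.$$

At $x=0$ their norms are $\beta_i\le b$ and $b$, which proves ($\mathbf A_2$). By (2.7), each differs from its value at $0$ by at most

$$c(\xi_i^++\xi_{i+1}^-)+c(\xi_{i-1}^++\xi_i^-)\le c\|x\|.$$

This proves ($\mathbf A_3$).

Finally, let $x=se_i$. All the functions $k_l$ and $h_l$ vanish on $(-\infty,0]$, so

$$\mathcal G(x)=\Big(\int_0^s\alpha_i\Big)e_{i+1},\qquad\mathcal G'(x)e_i=\alpha_i(s)e_{i+1},\qquad\mathcal G'(x)e_{i+1}=-w_i(s)e_{i+1}.$$

Equation (3.3) therefore reads $\mathcal F'(x)y=\mu S_s(\alpha_i)e_{i+1}$. By Lemma 3.1, $\mathcal F'(x)$ is invertible, and the solution is (4.2). ∎

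As $k_i$ tends uniformly to the profile for $\tau_i$ and $s\to\tau_i$, we have

$$S_s(\alpha_i)\to J(\tau_i),\qquad w_i(s)\to\omega(\tau_i). \tag{4.5}$$

The first limit follows from Lemma 2.3. By the same lemma, $w_i(s)$ tends to $b\tau_i+\lambda_i(\omega(\tau_i)-\beta_i\tau_i)$. In ranges I and II this equals $\omega(\tau_i)$, because $\beta_i=b$ and $\lambda_i=1$. In ranges III and IV it equals $b\tau_i+(d-b)\tau_i=\omega(\tau_i)$.

THEOREM 4.2. *For every $t\in(R,\rho)$ there is a $C^\infty$ operator satisfying the* (**A**) *conditions on all of $\ell_1^3$, with $x^\star=0$, for which Newton's method has the cycle*

$$te_0\mapsto te_1\mapsto te_2\mapsto te_0 .$$

*Consequently, $R_{\ell_1^3}=R$.*

*Proof.* Take $m=3$, all $\tau_i=t$, and the same function $k_i$ for each $i$. Since $J(t)+t\omega(t)=tE(t)>t$, by (4.5) we can choose this function so that

$$\Lambda:=S_t(\alpha_i)+t\,w_i(t)>t.$$

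Put $\mu=t/\Lambda\in(0,1)$. Then $\mu S_t(\alpha_i)=t(1-\mu w_i(t))$, so (4.2) sends $te_i$ to $te_{i+1}$. Letting $t\downarrow R$ gives $R_{\ell_1^3}\le R$, and Theorem 3.2 gives the reverse inequality. ∎

THEOREM 4.3. *Let $0<t_0<R$, $m\ge3$ and $\varepsilon>0$. There are a $C^\infty$ operator satisfying the* (**A**) *conditions on all of $\ell_1^m$ and a point $x_0$ with $\|x_0-x^\star\|=t_0$ such that*

$$(1-\varepsilon)t_n\le\|x_n-x^\star\|\le t_n\qquad(n=0,1,\dots,m).$$

*Thus, for every $n$, the supremum of the $n$th error over all spaces, operators and starting points with initial error $t_0$ is exactly $t_n$.*

*Proof.* Take $\tau_i=t_i$ for $0\le i<m$, $\mu=1$ and $x_0=t_0e_0$. Let each $k_i$ tend uniformly to the profile for $t_i$. By (4.2), (4.5) and induction on $n\le m$, the iterates eventually have the form $x_n=s_ne_n$ with $0<s_n<\rho$, and $s_n\to t_n$. The upper bound is (3.4). ∎

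REMARK 4.4. These operators satisfy the (**A**) conditions on every domain containing $x^\star$. Restricting the domain, as in [2], can therefore help only by lowering $b$, $c$ or $d$. A radius larger than $R$ requires further information about the operator or the space.

**5. Optimality—II.** We next ask when information about the space is useful. Let $E_0$, $R_0$ and $\rho_0$ denote $E$, $R$ and $\rho$ computed with $b=0$ and the given $c,d$. The first result uses the classical odd-function argument.

THEOREM 5.1. *For every real Banach space $\mathbf X\ne\{0\}$ we have $R\le R_{\mathbf X}\le R_0$. In particular, $R_{\mathbf X}=R$ if $b=0$ or $c\ge8d^2$.*

*Proof.* The lower bound is Theorem 3.2. Let $R_0<t<\rho_0$. By Lemma 2.3 with $b=0$, there is a $C^\infty$ function $k$ with

$$|k(s)|\le d\,s^+,\qquad|k'(s)|\le c\,s^+,\qquad\Lambda:=S_t(k)+t\,k(t)>t.$$

Put $h(s)=\int_0^sk$ and $\mu=t/\Lambda$. Choose $u\in\mathbf X$ and $\varphi\in\mathbf X^*$ with $\|u\|=\|\varphi\|=\varphi(u)=1$. The odd operator

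$$\mathcal F(x)=x-\mu\big[h(\varphi(x))-h(-\varphi(x))\big]u$$

satisfies the (**A**) conditions on $\mathbf X$, with $\mathcal F''(0)=0$. By (3.3), the Newton image of $tu$ is

$$-\frac{\mu S_t(k)}{1-\mu k(t)}\,u=-tu.$$

So $\pm tu$ is a 2-cycle, and $R_{\mathbf X}\le R_0$. If $c\ge8d^2$, then $R=R_0$ by (1.4). ∎

THEOREM 5.2. *If $b>0$, $c<8d^2$ and $\mathbf X$ is uniformly convex, then $R_{\mathbf X}>R$.*

*Proof.* The hypotheses give $cR<4d$ and $\beta(R)>0$. We show that two consecutive steps cannot both be nearly extremal. The constants in $O(\cdot)$ depend only on $b,c,d$.

Suppose that $R_{\mathbf X}<R+\varepsilon$ with $\varepsilon>0$ small. Then the method fails for some normalized operator on $\mathbf X$ and some $x_0$ with $\|x_0\|<R+\varepsilon$. By Theorem 3.2, every iterate that exists has norm at least $R$. Since $N$ is Lipschitz near its fixed point $R$, Lemma 3.1 shows that $x_1$ and $x_2$ exist and that

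$$x_i=\tau_iu_i,\qquad\|u_i\|=1,\qquad R\le\tau_i\le R+O(\varepsilon)\qquad(i=0,1,2). \tag{5.1}$$

For small $\varepsilon$ we have $c\tau_i\le4d$, so (2.5) applies.

Let $i\in\{0,1\}$ and $\|\varphi\|=1$. Let $\delta$ and $\Delta$ belong to the pair (3.1) at $x=x_i$. From (3.2) and $J(R)+R\omega(R)=R$ we get

$$\begin{aligned}\delta+\tau_{i+1}\big[\omega(\tau_i)+\varphi(A(x_i)u_{i+1})\big]&=J(\tau_i)+\tau_{i+1}\omega(\tau_i)-\varphi(x_{i+1})\\&=\tau_{i+1}\big(1-\varphi(u_{i+1})\big)+O(\varepsilon).\end{aligned} \tag{5.2}$$

Both terms on the left are nonnegative.

First take $\varphi=\varphi_i$, where $\varphi_i(u_{i+1})=1$. Then both terms are $O(\varepsilon)$, and

$$\omega(\tau_i)\|u_i-u_{i+1}\|\ge\varphi_i\big(A(x_i)(u_i-u_{i+1})\big)\ge2\omega(\tau_i)-\Delta-O(\varepsilon).$$

Hence

$$2-\|u_i-u_{i+1}\|=O(\Delta+\varepsilon). \tag{5.3}$$

By (2.5), $\Delta=O(\sqrt\varepsilon)$. Uniform convexity, applied to $u_i$ and $-u_{i+1}$, now shows that

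$$\sigma:=\max\{\|u_0+u_1\|,\|u_1+u_2\|\}\to0\quad\text{as }\varepsilon\to0 .$$

Next use (5.2) with $\varphi_0$ for $i=0$, and with $-\varphi_0$ for $i=1$. Put

$$\kappa=1+\varphi_0(u_2)=\varphi_0(u_1+u_2)\in[0,\sigma].$$

The two values of $\delta$ are $O(\varepsilon)$ and $O(\varepsilon+\kappa)$. Since $\beta$ is Lipschitz, the bound on $\Gamma$ in (2.5) gives

$$\varphi_0(B(u_0,u_0))\ge\beta(R)-O(\sqrt\varepsilon),\qquad-\varphi_0(B(u_1,u_1))\ge\beta(R)-O(\sqrt{\varepsilon+\kappa}).$$

As $B$ is symmetric, the left sides add up to $\varphi_0(B(u_0-u_1,u_0+u_1))\le2b\sigma$. Therefore

$$\beta(R)\le b\sigma+O(\sqrt{\varepsilon+\kappa}). \tag{5.4}$$

If $R_{\mathbf X}=R$, we can let $\varepsilon\to0$. This gives $\beta(R)\le0$, a contradiction. ∎

THEOREM 5.3. *Fix $0<b\le d$. There are $C_1,C_2,\nu>0$, depending only on $b$ and $d$, such that*

$$C_1(8d^2-c)^2\le R_{\mathbf X}-R\le C_2(8d^2-c)^2$$

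*for every real Hilbert space $\mathbf X\neq\{0\}$ and every $c\in(8d^2-\nu,8d^2)$.*

*Proof.* For such $c$ and small $\nu$, the radius $R$ is in range III and is close to $1/(2d)$, while $\rho=1/d$. The constants in the preceding proof can therefore be chosen independently of $c$. By (1.4),

$$\beta(R)=d-\frac{cR}4=\frac{8d^2-c}{5d+\sqrt{9d^2+2c}}.$$

So it suffices to compare $R_{\mathbf X}-R$ with $\beta(R)^2$.

For the upper bound, compare formula (II) for $j$, taken with $b=0$, with formula (III). Both are smooth near $z=4d$, where they have the same value $d$ and the same derivative $1/8$. Hence

$$1-E_0(R)=E(R)-E_0(R)=O((4d-cR)^2)=O(\beta(R)^2).$$

Since $E_0'\ge d$ on $[R,\infty)$, we obtain $R_0-R=O(\beta(R)^2)$. Theorem 5.1 now gives the upper bound.

For the lower bound, take $\varepsilon=2(R_{\mathbf X}-R)$. This number is positive by Theorem 5.2 and small by the upper bound, so (5.1) holds. If $c\tau_i>4d$ for some $i$, then $\beta(R)<c(\tau_i-R)/4=O(\varepsilon)$.

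Otherwise every $\tau_i$ is in range III, where $p=\tau_i/2$. The first inequality in (2.5) then gives $\Delta=O(\varepsilon)$ in (5.3). The parallelogram law yields $\sigma^2=O(\varepsilon)$. Also $\varphi_0=\langle\cdot,u_1\rangle$, so

$$\kappa=\tfrac12\|u_1+u_2\|^2=O(\varepsilon).$$

Now (5.4) gives $\beta(R)=O(\sqrt\varepsilon)$. In both cases $\beta(R)^2=O(R_{\mathbf X}-R)$. ∎

**6. Numerical examples**

EXAMPLE 6.1. Table 1 compares the exact radius with the earlier ones. The third column gives the range containing $R$.

Table 1. The radii (1.3) and (1.4) for $d=1$

| $b$ | $c$ | range | $r_1$ | $r_2$ | $r_3$ | $R$ |
|---|---|---|---|---|---|---|
| 0.5 | 1 | I | 0.6776 | 0.7343 | 0.4 | 0.7343 |
| 0.5 | 3 | II | 0.5542 | 0.5000 | 0.4 | 0.5823 |
| 0.5 | 6 | III | 0.4606 | 0.3785 | 0.4 | 0.5275 |
| 1 | 7.5 | III | 0.4000 | 0.2976 | 0.4 | 0.5064 |
| 1 | 40 | IV | 0.2233 | 0.1522 | 0.4 | 0.4200 |

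EXAMPLE 6.2. Let $b=d=1$ and $c=7/2$. Then $r_1\approx0.4843$, $R=4/7$ and $\beta(R)=1/2$. The profile for $R$ is

$$k(s)=-\tfrac74s^2\ \text{ on }[0,\tfrac27],\qquad k(s)=\tfrac74s^2-\tfrac27\ \text{ on }[\tfrac27,\tfrac47],$$

extended by constants. Put $h(s)=\int_0^sk$, so that $h(4/7)=0$. Before smoothing, the operator of Section 4 on $\ell_1^3$ has the components

$$\mathcal F(x)_{i+1}=\xi_{i+1}+\tfrac14\xi_i^2-\xi_i\xi_{i+1}+h(\xi_i).$$

At $x=\frac47e_i$ we find

$$\mathcal F(x)=\tfrac47e_i+\tfrac4{49}e_{i+1},\qquad\mathcal F'(x)e_i=e_i+\tfrac47e_{i+1},\qquad\mathcal F'(x)e_{i+1}=\tfrac37e_{i+1}.$$

The Newton image of $x$ is therefore $\frac47e_{i+1}$, which gives a 3-cycle on the sphere of radius $R$. The second derivative of this operator has jumps. Theorem 4.2 removes them at the cost of an arbitrarily small increase in the radius.

Table 2 compares the error bounds for these constants and the initial error $0.48$. The bound of [3, Theorem 5.1] is used with the same constants at every step. By Theorem 4.3, none of the numbers $t_n$ can be lowered.

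Table 2. Bounds on $\|x_n-x^\star\|$ for $b=d=1$, $c=7/2$

| $n$ | bound of [3] | $t_n$ |
|---|---|---|
| 1 | $4.70\times10^{-1}$ | $3.15\times10^{-1}$ |
| 2 | $4.36\times10^{-1}$ | $9.21\times10^{-2}$ |
| 3 | $3.40\times10^{-1}$ | $5.04\times10^{-3}$ |
| 4 | $1.57\times10^{-1}$ | $1.28\times10^{-5}$ |
| 5 | $1.98\times10^{-2}$ | $8.24\times10^{-11}$ |
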